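# A SHORT PROOF OF STRONG CONVERGENCE FOR THE GENERAL PROXIMAL-POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Eslamian–Vahidi theorem on strong convergence of a viscosity proximal-point algorithm for countably many monotone operators in a real Hilbert space. As in the original theorem, the operators have a common zero and satisfy a range condition, and our assumptions on the parameters are no stronger. The proof uses one recursive inequality and one weak limit. It needs no preliminary bound on the iterates and no auxiliary lemma on real sequences.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. A set-valued operator $A$ in $H$, with domain $D(A)$, range $R(A)$, and graph $G(A)$, is *monotone* if $\langle v-v',u-u'\rangle\ge0$ whenever $(u,v),(u',v')\in G(A)$. For $r>0$, its resolvent $J_r^A=(I+rA)^{-1}$ is then single-valued on $R(I+rA)$. Suppose that $A$ is maximal monotone and has a zero, and that $\liminf r_n>0$. The proximal-point iterates $x_{n+1}=J_{r_n}^Ax_n$ then converge weakly (Rockafellar [1]), but possibly not in norm (Güler [2]). Kamimura and Takahashi [3] and Xu [4] obtained norm convergence, for suitable parameters, from the anchored scheme

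$$x_{n+1}=\beta_nx_0+(1-\beta_n)J_{r_n}^Ax_n .$$

Building on the viscosity methods of Moudafi [5] and of Marino and Xu [6], Eslamian and Vahidi [7] considered

$$y_n=\alpha_{n,0}x_n+\sum_{i=1}^\infty\alpha_{n,i}J_{r_n}^{A_i}x_n,\qquad x_{n+1}=\beta_n\gamma f(x_n)+(I-\beta_nB)y_n,\qquad n\ge0, \tag{1.1}$$

where the $A_i$ are monotone, $f$ is a contraction, and $B$ is a strongly positive bounded linear operator. Under conditions recalled in Section 3, they showed that $\{x_n\}$ converges in norm to a common zero $z$ of the $A_i$, selected by a variational inequality. Their proof first bounds the iterates and then treats two cases. If $\|x_n-z\|$ is eventually monotone, it uses Xu's lemma on recursive inequalities [4]. Otherwise it repeats the argument along the indices supplied by Maingé's lemma [8].

Closely related theorems for general sequences of mappings are due to Aoyama and Kohsaka [9], Cegielski [10], and Aoyama and Toyoda [11]. The shortest earlier arguments known to us for results of this kind bound the iterates and then take one of two routes. The first invokes a lemma in which the two cases have been settled in advance, such as that of Saejung and Yotkaew [12] or of He and Yang [13]. The second, familiar from work on split feasibility problems, moves the residual, divided by $\beta_n$, into the error term of Xu's lemma. It then shows that the upper limit of that term is finite and nonpositive. Auxiliary lemmas on real sequences remain in use in recent work as well [14, 15].

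Here we prove the full theorem of [7] without the preliminary bound and without any such lemma. For a constant $c>0$ and every $\varepsilon>0$, we show directly that

$$\|x_{n+1}-z\|^2\le\max\big\{\varepsilon,\ (1-c\beta_n)\|x_n-z\|^2\big\}\quad\text{for all large }n. \tag{1.2}$$

Convergence follows by iterating (1.2). The point is that, along the steps violating (1.2), the iterates are automatically bounded and their residuals tend to zero. A single weak limit then shows that there are only finitely many such steps.

The idea of examining only the unfavorable steps comes from Maingé [8], who selects those at which the distance increases. We compare instead with the factor $1-c\beta_n$, so that the other steps need no analysis. The identification of the weak limit is Minty's classical argument [16], and the estimates leading to (3.4) are of the standard type used in [6, 7]. Trapping a sequence below a level $\varepsilon$ also occurs in proofs of Xu's lemma; see [17, Lemma 2.6].

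## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$. Besides Banach's contraction principle and the convexity of $\|\cdot\|^2$, the proof of Theorem 3.1 uses two textbook facts about a nonempty closed convex set $C\subset H$:

- The metric projection $P_C$ is nonexpansive, and a point $z\in C$ equals $P_Cx$ exactly when $\langle x-z,p-z\rangle\le0$ for all $p\in C$.
- Every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$.

We need Minty's argument in the following form.

**Lemma 2.1.** *Let $A_i$, $i\ge1$, be monotone, let $Z=\bigcap_iA_i^{-1}(0)$, and let $K$ be a closed convex set with $Z\subset K\subset\bigcap_iR(I+A_i)$. Then*

$$Z=\big\{p\in K:\ \langle v,u-p\rangle\ge0\ \text{ for all } i\ge1 \text{ and all }(u,v)\in G(A_i)\big\}.$$

*In particular, $Z$ is closed and convex.*

**Proof.** Monotonicity gives the inclusion $\subset$. If $p$ belongs to the right-hand side and $i\ge1$, write $p=u+v$ with $(u,v)\in G(A_i)$. Then $0\le\langle v,u-p\rangle=-\|v\|^2$, so $(p,0)=(u,v)\in G(A_i)$. ∎

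## 3. Main Result

**Theorem 3.1.** *Let $A_i$, $i\ge1$, be monotone operators in $H$ with $Z=\bigcap_iA_i^{-1}(0)\ne\varnothing$, and let $K$ be a closed convex set satisfying*

$$\bigcap_{i=1}^\infty\overline{D(A_i)}\subset K\subset\bigcap_{i=1}^\infty R(I+rA_i)\quad\text{for all }r>0.$$

*Let $f\colon K\to H$ be $b$-Lipschitz and let $B$ be a bounded linear operator with $\langle Bx,x\rangle\ge\overline\gamma\|x\|^2$ for all $x\in H$. Let $\gamma>0$ satisfy $\gamma b<\overline\gamma$. Suppose that*

*(i) $\beta_n\in(0,1)$, $\beta_n\to0$, and $\sum_n\beta_n=\infty$;*

*(ii) $r_n>0$ and $\liminf_nr_n>0$;*

*(iii) $\alpha_{n,i}\ge0$, $\sum_{i\ge0}\alpha_{n,i}=1$, and $\liminf_n\alpha_{n,i}>0$ for each $i\ge1$.*

*Then every sequence $\{x_n\}\subset K$ satisfying (1.1) converges in norm to the unique $z\in Z$ such that*

$$\langle(B-\gamma f)z,\,p-z\rangle\ge0\quad\text{for all }p\in Z. \tag{3.1}$$

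This contains [7, Theorem 3.1]. There $f$ is a contraction of $K$ into itself, the weights are positive, and $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$, which implies the last condition in (iii). The inclusion $\{x_n\}\subset K$ is implicit in [7], because (1.1) evaluates $f$ at $x_n$; see also Remark 3.1.

**Proof.** *Step 1: the point $z$.* Fix $\mu\in(\gamma b,\overline\gamma)$ and put $c=\mu-\gamma b$. For all sufficiently small $t>0$, we have $\mu t\le\frac12$ and

$$\|I-tB\|\le\big(1-2\overline\gamma t+\|B\|^2t^2\big)^{1/2}\le1-\mu t, \tag{3.2}$$

where the first inequality follows by expanding $\|x-tBx\|^2$. By Lemma 2.1, $P_Z$ is defined. For such $t$, the map $P_Z(I-tB+t\gamma f)$ is a $(1-ct)$-contraction of $Z$, and its fixed points are exactly the solutions of (3.1). Thus $z$ exists and is unique. Put $w=\gamma f(z)-Bz$, so that $\langle w,p-z\rangle\le0$ for all $p\in Z$.

From now on, $n$ is so large that $\mu\beta_n\le\frac12$ and (3.2) holds with $t=\beta_n$.

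*Step 2: the recursive inequality.* Set $u_{n,0}=x_n$, $u_{n,i}=J_{r_n}^{A_i}x_n$ for $i\ge1$, and

$$a_n=\|x_n-z\|^2,\qquad d_n=\sum_{i\ge0}\alpha_{n,i}\|x_n-u_{n,i}\|^2 .$$

For $i\ge1$, we have $(x_n-u_{n,i})/r_n\in A_iu_{n,i}$ and $0\in A_iz$, so $\langle x_n-u_{n,i},u_{n,i}-z\rangle\ge0$. Hence $\|u_{n,i}-z\|^2+\|x_n-u_{n,i}\|^2\le a_n$, which is also true for $i=0$. The series defining $y_n$ and $d_n$ therefore converge absolutely, and convexity of $\|\cdot\|^2$ gives

$$\|y_n-z\|^2\le a_n-d_n,\qquad\|y_n-x_n\|^2\le d_n. \tag{3.3}$$

Take the inner product of

$$x_{n+1}-z=(I-\beta_nB)(y_n-z)+\beta_n\gamma\big(f(x_n)-f(z)\big)+\beta_nw$$

with $2(x_{n+1}-z)$. By (3.2), (3.3), and $2\xi\eta\le\xi^2+\eta^2$,

$$2a_{n+1}\le(1-\mu\beta_n)(a_n-d_n+a_{n+1})+\gamma b\beta_n(a_n+a_{n+1})+2\beta_n\langle w,x_{n+1}-z\rangle .$$

Since $1-\mu\beta_n\ge\frac12$, this yields

$$\big[a_{n+1}-(1-c\beta_n)a_n\big]+c\beta_na_{n+1}+\tfrac12d_n\le2\beta_n\langle w,x_{n+1}-z\rangle. \tag{3.4}$$

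*Step 3: convergence.* Fix $\varepsilon>0$. Suppose that $a_{n+1}>\max\{\varepsilon,(1-c\beta_n)a_n\}$ for all $n$ in an infinite set $N$. For $n\in N$, the bracket in (3.4) is positive, so $a_n\le2a_{n+1}$ and

$$c\,a_{n+1}+\frac{d_n}{2\beta_n}\le2\langle w,x_{n+1}-z\rangle\le2\|w\|\sqrt{a_{n+1}}. \tag{3.5}$$

Thus $\sqrt{a_{n+1}}\le2\|w\|/c$ on $N$, and consequently $a_n$ and $d_n/\beta_n$ are bounded on $N$. After passing to an infinite subset of $N$, we have $d_n\to0$ and $x_n\rightharpoonup p\in K$ along $N$. By (3.3), also along $N$,

$$y_n\rightharpoonup p\qquad\text{and}\qquad x_{n+1}=y_n+\beta_n\big(\gamma f(x_n)-By_n\big)\rightharpoonup p,$$

because $f(x_n)$ and $By_n$ are bounded there.

Fix $i\ge1$ and $(u,v)\in G(A_i)$. Since $d_n\to0$, condition (iii) gives $x_n-u_{n,i}\to0$ along $N$. By monotonicity and (ii),

$$0\le\Big\langle v-\frac{x_n-u_{n,i}}{r_n},\ u-u_{n,i}\Big\rangle\longrightarrow\langle v,u-p\rangle\qquad(n\to\infty,\ n\in N).$$

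Hence $p\in Z$ by Lemma 2.1. Passing to the limit in (3.5) now gives $c\varepsilon\le2\langle w,p-z\rangle\le0$, a contradiction.

So (1.2) holds for all $n$ from some index $m$ on. By induction,

$$a_{n+1}\le\max\Big\{\varepsilon,\ a_m\prod_{k=m}^n(1-c\beta_k)\Big\},\qquad n\ge m.$$

The product tends to zero because $\sum_k\beta_k=\infty$. As $\varepsilon$ was arbitrary, $x_n\to z$. ∎

The other two results of [7] follow.

**Theorem 3.2.** *Let $A_i$, $i\ge1$, be maximal monotone operators with a nonempty set $Z$ of common zeros, and let $f\colon H\to H$ be $b$-Lipschitz. Let $B$, $\gamma$, and the parameter sequences be as in Theorem 3.1. Then, for every $x_0\in H$, scheme (1.1) defines a sequence that converges in norm to the solution of (3.1).*

**Proof.** By Minty's theorem [16], a maximal monotone operator $A$ satisfies $R(I+rA)=H$ for every $r>0$. The series in (1.1) converges by Step 2 above. The iteration is therefore defined, and Theorem 3.1 applies with $K=H$. ∎

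**Corollary 3.1.** *Let $A_1,\dots,A_m$ be monotone operators with a nonempty set $Z$ of common zeros. Let $K$ be closed and convex, with $\bigcap_{i=1}^m\overline{D(A_i)}\subset K\subset\bigcap_{i=1}^mR(I+rA_i)$ for all $r>0$, and let $f\colon K\to K$ be a contraction. Assume (i)–(iii), with $i$ restricted to $i\le m$. Then every sequence in $K$ satisfying*

$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)\Big(\alpha_{n,0}x_n+\sum_{i=1}^m\alpha_{n,i}J_{r_n}^{A_i}x_n\Big)$$

*converges in norm to the unique $z\in Z$ with $\langle z-f(z),p-z\rangle\ge0$ for all $p\in Z$.*

**Proof.** For $i\ge m$, put $A_i=A_m$ and use the weight $2^{m-i-1}\alpha_{n,m}$. Apply Theorem 3.1 with $B=I$ and $\gamma=\overline\gamma=1$. ∎

**Remark 3.1.** The statement in [7] allows $x_0\in H$, and its hypotheses do not force (1.1) to preserve $K$. One might therefore read it as allowing iterates outside $K$, with $f$ defined and $b$-Lipschitz on all of $H$, provided that the resolvents in (1.1) are defined. The conclusion holds under this reading too.

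Indeed, use Zorn's lemma to extend each $A_i$ to a maximal monotone operator $\widetilde A_i$. This does not change the sequence. By Theorem 3.2, $x_n\to z$, where $z$ solves the variational inequality on $\bigcap_i\widetilde A_i^{-1}(0)\supset Z$. Since $J_{r_n}^{A_i}x_n\in D(A_i)$ and $\|J_{r_n}^{A_i}x_n-z\|\le\|x_n-z\|$, we get $z\in\bigcap_i\overline{D(A_i)}\subset K$. Monotonicity of the $\widetilde A_i$ and Lemma 2.1 now give $z\in Z$, so $z$ solves (3.1).

**Remark 3.2.** We have not assumed that $B$ is self-adjoint. The estimate $\|I-tB\|\le1-\overline\gamma t$ used in [7, Lemma 2.3] can fail without that assumption. For example, if $B=I+Q$ with $Q$ a rotation of $\mathbb R^2$ through a right angle, then $\overline\gamma=1$ and $\|I-tB\|^2=(1-t)^2+t^2$. This is the reason for taking $\mu<\overline\gamma$ in (3.2).
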